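# Tight Worst-Case Bounds on the Cost of Channel Noise in Joint Coding and Control of a Mixing Markovian System with Delayed or No Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider joint coding and control of a finite Markovian plant over an $m$-ary additive-noise channel with error probability $p\le 1/8$. The plant has costs in $[0,1]$ and Dobrushin coefficient at least $\delta\in(0,1)$. Channel outputs reach the encoder with delay $d\le\infty$. In each state, any two actions either have the same cost and transition law, or have transition laws at least $\theta\in[0,1/8]$ apart in total variation. We show that the worst-case excess of the normalized $\beta$-discounted cost over the noiseless optimum is
$$p\,\min\Big\{d,\ \frac1{1-\beta},\ \frac1{\sqrt p},\ \frac{\ln(1/p)}{\theta^2}\Big\},$$
up to constants depending only on $m$ and $\delta$. The lower bound covers all policies. It uses plants that depend on $p$ and have a number of states polylogarithmic in $1/p$. For encoders that keep no past plant states, the same formula holds with the last term deleted. Predictor and sliding window encoders, which are of this kind, can therefore be suboptimal by a factor of order $p^{-1/2}/\ln(1/p)$ when there is no feedback.

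## I. Introduction

In control over a finite-rate channel, each quantizer is usually selected from data that the encoder and the controller share. Over a noiseless channel they share every past symbol. Hubbard, Cregg and Yüksel [1] use this to reduce joint coding and control to a Markov decision problem for the predictor. They prove that quantized-predictor and sliding window policies are near optimal and can be learned. They also outline an extension to noisy channels whose outputs the encoder observes, and leave channels without feedback for future work.

Without feedback, one channel error leaves the two stations with different records, and every later symbol may be misread. One might hope that a quickly mixing plant removes this difficulty. One might also hope that the encoder can do without a feedback link by watching the plant respond to the controller. This paper determines, in the worst case, how much each of these helps.

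### A. Problem Setup

A *plant* consists of finite sets $\mathbb X$ and $\mathbb U$, a transition kernel $P(x'|x,u)$, a cost $c:\mathbb X\times\mathbb U\to[0,1]$ and an initial law $\pi_0$. At time $t\ge0$ the encoder observes $x_t$ and sends $q_t\in\mathbb M=\mathbb Z_m$, where $m\ge2$. The controller receives
$$q'_t=q_t+z_t \pmod m$$
and applies $u_t$. The noise $(z_t)$ is i.i.d. and independent of $x_0$ and of the plant noise, with $P(z_t\ne0)=p\in(0,1/8]$. For $m=2$ this is the binary symmetric channel.

The information at the encoder and at the controller is
$$I^e_t=\{x_{[0,t]},\,q_{[0,t-1]},\,q'_{[0,t-d]}\},\qquad I^c_t=\{q'_{[0,t]},\,u_{[0,t-1]}\}.$$
Here $d\in\{1,2,\dots,\infty\}$ is the feedback delay. The case $d=1$ is the information structure of [1, Section VII-A], and $d=\infty$ means that there is no feedback.

**Definition I.1.** An *admissible policy* $\gamma$ chooses $q_t$ as a function of $I^e_t$ and $u_t$ as a function of $I^c_t$. It is of *Witsenhausen type* if $q_t$ depends only on $(t,x_t,q_{[0,t-1]},q'_{[0,t-d]})$.

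Both stations know the model and the time. Independent randomization gives no advantage in either class, since one can condition on the random seed.

Let $J_\beta(\gamma)=E^\gamma\sum_{t\ge0}\beta^tc(x_t,u_t)$ with $\beta\in(0,1)$, and let $J^0$ be the optimal cost over the noiseless channel. We study
$$\Delta=(1-\beta)\Big(\inf_\gamma J_\beta(\gamma)-J^0\Big).$$
We write $\Delta^W$ for the same quantity with the infimum restricted to policies of Witsenhausen type.

**Assumption I.1.** For some $\delta>0$ and all $x,\tilde x,u$,
$$\sum_{x'}\min\{P(x'|x,u),P(x'|\tilde x,u)\}\ge\delta .$$

The sliding window results of [1] use this condition with $\delta>1/2$.

**Definition I.2.** Write $u\sim_xu'$ if $c(x,u)=c(x,u')$ and $P(\cdot|x,u)=P(\cdot|x,u')$. The plant is *$\theta$-separated* if
$$u\not\sim_xu'\quad\Longrightarrow\quad \mathrm{TV}\big(P(\cdot|x,u),P(\cdot|x,u')\big)\ge\theta .$$

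Every plant is $0$-separated. A larger $\theta$ makes a wrong action easier to see from the next state. With the convention $1/0=\infty$, put
$$H^W=\min\Big\{d,\frac1{1-\beta},\frac1{\sqrt p}\Big\},\qquad H=\min\Big\{H^W,\frac{\ln(1/p)}{\theta^2}\Big\}.$$

### B. Literature review and contributions

Witsenhausen [2] showed that a real-time encoder of a Markov source need not keep past source symbols. Walrand and Varaiya [3], [4] treated noisy channels with feedback and controlled sources. For control-free sources, past source symbols remain unnecessary without feedback [5]. Mahajan and Teneketzis [6] gave a method for finding optimal strategies in control over noisy channels, but no bounds on the optimal cost. Near optimality of periodically restarted codes was proved in [7], and that of sliding window codes with feedback in [8].

Sahai and Mitter [9] used the plant as a feedback channel for stabilization. Planchon et al. [10] study Markov decision processes over imperfect links, ask when implicit feedback can replace acknowledgments, and evaluate the remaining gap numerically. We know of no earlier matching bounds on the cost of missing feedback in the present setting.

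Several ideas below come from elsewhere. The tradeoff $pk+1/k$ appears in interactive coding [11], [12], where it concerns the rate of a two-way protocol without deadlines. Our example is modelled on the pointer-jumping problem of that literature. The delay $\ln(1/p)/\theta^2$ is the familiar one of quickest change detection [13]. We also use two standard tools: an entropy bound on cumulative prediction error, as in [14], and the second moment of a mixture likelihood ratio [15].

**Contributions.**

(i) Under Assumption I.1, every $\theta$-separated plant has $\Delta=O(pH)$ and $\Delta^W=O(pH^W)$ (Theorems III.1 and III.2). The constants depend only on $m$ and $\delta$.

(ii) For $\delta<1$ and $\theta\le1/8$, we construct a plant, depending on $p$, that attains both orders (Theorem IV.1). For $\delta>1/2$ it satisfies the mixing and irreducibility hypotheses of [1].

(iii) It follows that the structural and near optimality results of [1] do not extend to channels without feedback, even up to a constant factor in the cost (Corollary V.1).

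### C. Notation

We write $x_{[i,j]}=(x_i,\dots,x_j)$, $\mathrm{TV}(\mu,\nu)=\frac12\sum_x|\mu(x)-\nu(x)|$ and $\mathrm{sp}(h)=\max h-\min h$. A *word* is a finite sequence over $\mathbb M$, and $|w|$ is its length. Entropy and mutual information are in nats.

## II. Structural Results for the Noiseless Problem

We first put an optimal noiseless policy in a form in which any single departure from it has bounded cost. Assumption I.1 holds throughout this section and the next.

**Lemma II.1.** There are a countable set $\mathbb V$ with a distinguished element $o$, maps $\sigma:\mathbb V\times\mathbb M\to\mathbb V$ and $\eta:\mathbb V\times\mathbb M\to\mathbb U$, quantizers $Q_v:\mathbb X\to\mathbb M$, and functions $h_v:\mathbb X\to[0,\infty)$ such that:

(a) $\sum_x\pi_0(x)h_o(x)=J^0$, and $J^0-1/\delta\le h_v\le J^0+2/\delta$ for all $v$;

(b) for all $v$ and $x$, with $q=Q_v(x)$ and $u=\eta(v,q)$,
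$$c(x,u)+\beta\sum_{x'}P(x'|x,u)\,h_{\sigma(v,q)}(x')\le h_v(x).$$

**Proof.** A control policy is a map $f$ from nonempty words to $\mathbb U$. For a word $v$ let $f^v(w)=f(vw)$. Let $W_f(x)$ be the least cost that an encoder can achieve with this controller over the noiseless channel, starting from $x_0=x$. The encoder faces a fully observed decision problem, so
$$W_f(x)=\min_q\Big[c(x,f(q))+\beta\sum_{x'}P(x'|x,f(q))\,W_{f^q}(x')\Big].\tag{1}$$

Let $S=\sup_f\mathrm{sp}(W_f)$, which is finite. Using at one state the minimizer for another gives $S\le1+\beta(1-\delta)S$, so $S\le1/\delta$. Since $\sum_x\pi_0(x)W_f(x)\ge J^0$, every $f$ has $W_f\ge J^0-1/\delta$.

Now let $f$ be the controller of an optimal policy, which exists by [1, Theorem II.6]. Then $\sum_x\pi_0(x)W_f(x)=J^0$, and hence $W_f\le J^0+1/\delta$. Let $\mathbb V$ be the set of words $v$ with $\min_xW_{f^v}(x)\le J^0+1/\delta$. Let $o$ be the empty word and $h_v=W_{f^v}$. This gives (a).

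Put $\eta(v,q)=f(vq)$, and let $Q_v(x)$ attain the minimum in (1) for $f^v$. Put $\sigma(v,q)=vq$ if $vq\in\mathbb V$, and $\sigma(v,q)=o$ otherwise. In the second case $h_o\le J^0+1/\delta<W_{f^{vq}}$ pointwise. Thus (b) follows from (1) in both cases. ⋄

Consider a policy over the noisy channel. Let $\mathcal F_t$ be the whole history up to and including $u_t$. Let $(v_t)$ be any $\mathbb V$-valued process with $v_0=o$ and with $v_{t+1}$ measurable with respect to $\mathcal F_t$. Call time $t$ *regular* if
$$u_t\sim_{x_t}\eta\big(v_t,Q_{v_t}(x_t)\big)\quad\text{and}\quad v_{t+1}=\sigma\big(v_t,Q_{v_t}(x_t)\big).$$

**Lemma II.2.** We have
$$J_\beta(\gamma)-J^0\le\frac4\delta\sum_{t\ge0}\beta^tP(t\text{ is irregular}).$$
In particular, if for every $T$ the expected number of irregular times in $[0,T]$ is at most $\alpha(T+1)$, then $(1-\beta)(J_\beta(\gamma)-J^0)\le4\alpha/\delta$.

**Proof.** Let $D_t=c(x_t,u_t)+\beta h_{v_{t+1}}(x_{t+1})-h_{v_t}(x_t)$. Telescoping gives $J_\beta(\gamma)-J^0=\sum_t\beta^tE[D_t]$. At regular times $E[D_t|\mathcal F_t]\le0$ by Lemma II.1(b). At all times $D_t\le1+3/\delta\le4/\delta$ by Lemma II.1(a).

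The last claim follows from the identity $\sum_t\beta^ta_t=(1-\beta)\sum_T\beta^T\sum_{t\le T}a_t$. ⋄

## III. Upper Bounds on the Cost of Channel Noise

### A. Delayed Feedback and Periodic Restarts

**Theorem III.1.** Under Assumption I.1, $\Delta\le\Delta^W\le12\,pH^W/\delta$.

**Proof.** Let the controller use $v_0=o$, $u_t=\eta(v_t,q'_t)$ and $v_{t+1}=\sigma(v_t,q'_t)$. The encoder computes an estimate $\hat v_t$ by the same recursion, using $q_s$ in place of each $q'_s$ that it does not yet know. It sends $Q_{\hat v_t}(x_t)$.

Time $t$ is regular unless an error occurs in $[\max\{0,t-d+1\},t]$. This has probability at most $p\min\{d,t+1\}$. Lemma II.2 gives
$$\Delta^W\le\frac{4p}\delta\min\Big\{d,\frac1{1-\beta}\Big\}.$$

For the remaining bound, let both stations also reset the recursion to $o$ at every multiple of $k=\lceil p^{-1/2}\rceil$. Time $t$ is then regular unless $k$ divides $t+1$ or an error has occurred since the last reset. Lemma II.2 applies with $\alpha=pk+1/k\le3\sqrt p$. ⋄

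### B. Feedback through the Plant

The next policy restarts only when the behavior of the plant suggests that the two stations disagree.

**Theorem III.2.** Under Assumption I.1, if the plant is $\theta$-separated with $0<\theta\le1$, then for all $d$ and $\beta$,
$$\Delta\le\frac{52}{\delta}\,\frac{p\ln(em/p)}{\theta^2}.$$

**Proof.** Let $\ell=\lceil\log_2(1/p)\rceil$. Give both stations an independent i.i.d. sequence $(y_t)$, uniform on $\mathbb M$. For an input sequence $(w_t)$, define a recursion by $v_0=o$ and
$$v_{t+1}=\begin{cases}o&\text{if }t\ge\ell-1\text{ and }w_{[t-\ell+1,t]}=y_{[t-\ell+1,t]},\\ \sigma(v_t,w_t)&\text{otherwise.}\end{cases}$$
The controller runs it on $q'$, obtains $v'_t$, and applies $u_t=\eta(v'_t,q'_t)$. The encoder runs it on $q$, obtains $v_t$, and expects the action $u^0_t=\eta(v_t,q_t)$. We apply Lemma II.2 to the encoder's process $(v_t)$.

The encoder starts in *normal mode*, where it sends $q_t=Q_{v_t}(x_t)$. During an *alarm*, which lasts $\ell$ steps, it sends $q_t=y_t$.

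To decide on alarms, let $\mathcal E_t$ be generated by $(x_{[0,t]},y_{[0,t]})$, and let $\bar P_t$ be the conditional law of $x_{t+1}$ given $\mathcal E_t$. Let $\hat u_t$ minimize $\mathrm{TV}(P(\cdot|x_t,u),\bar P_t)$ over $u$. A normal time $t$ is *flagged* if $\hat u_t\not\sim_{x_t}u^0_t$. An alarm begins immediately after every $\ell$-th flag, and normal mode then resumes. The mode at time $t$ depends only on $\mathcal E_{t-1}$, so the policy is well defined by induction on $t$.

*Estimating the action.* Call $t$ a *miss* if $\hat u_t\not\sim_{x_t}u_t$. At a miss, separation and the triangle inequality give $\mathrm{TV}(P(\cdot|x_t,u_t),\bar P_t)\ge\theta/2$. The action $u_t$ is determined by $\mathcal E_t$ and $z_{[0,t]}$. Pinsker's inequality therefore gives
$$\frac{\theta^2}2P(t\text{ is a miss})\le E\,D\big(P(\cdot|x_t,u_t)\,\|\,\bar P_t\big)=I(z_{[0,t]};x_{t+1}|\mathcal E_t).$$
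For $t\le T$ the right side is at most $I(z_{[0,T]};x_{t+1},y_{t+1}|\mathcal E_t)$. By the chain rule, these terms sum to at most the entropy of $z_{[0,T]}$.

Let $N_e$, $N_z$ and $N_f$ count the misses, channel errors and flags in $[0,T]$. Each $z_t$ has entropy at most $p\ln(em/p)$, so
$$E[N_e]\le2\theta^{-2}(T+1)\,p\ln(em/p).\tag{2}$$

*Counting flags.* Cut $[0,T]$ just before each alarm. Each piece contains at most $\ell$ flags. In a piece without channel errors, both recursions enter normal mode at $o$ and agree for the rest of the piece. There $u_t=u^0_t$ at all normal times, so every flag is a miss. Hence
$$N_f\le\ell N_z+N_e.\tag{3}$$

*Counting irregular times.* An irregular time falls into one of four classes.

1. It lies in an alarm. There are at most $N_f$ such times.
2. It lies among the $\ell$ steps that follow an alarm. There are at most $N_f$ such times.
3. It is normal and $u_t\not\sim_{x_t}u^0_t$. It is then a flag or a miss, so there are at most $N_f+N_e$ such times.
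4. The times in $[t-\ell+1,t]$ are all normal, and $q_s=y_s$ at each of them. The mode at time $s$, and $q_s$ in normal mode, are determined before $y_s$ is used. So this has probability at most $m^{-\ell}\le p$.

By (2) and (3), Lemma II.2 applies with
$$\alpha=(3\ell+1)p+8\theta^{-2}p\ln(em/p)\le13\,\theta^{-2}p\ln(em/p).$$
Finally, fix a realization of $(y_t)$ whose cost is at most the mean. The resulting policy is deterministic and uses no channel feedback. ⋄

## IV. Matching Lower Bounds

**Theorem IV.1.** Let $m\ge2$, $\delta\in(0,1)$, $\theta\in[0,1/8]$ and $p\in(0,1/8]$. There is a $\theta$-separated plant satisfying Assumption I.1 with the following properties.

(a) $|\mathbb X|=O(\ln^5(1/p))$ and $|\mathbb U|=O(p^{-8})$, with constants depending only on $m$.

(b) The state process is irreducible and aperiodic under every stationary state-feedback policy. If $\theta=0$, the kernel does not depend on the action.

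(c) For every $\beta$, every $d$ and every noise law with error probability $p$,
$$J^0=0,\qquad\Delta\ge c_0\,pH,\qquad\Delta^W\ge c_0\,pH^W,$$
where $c_0=10^{-7}(1-\delta)/m$.

In this plant, the controller must follow a random walk on a graph of large girth. Describing the walk uses the whole channel, so an error usually produces another legitimate walk. The two walks rarely meet again, and the encoder needs time to notice that they have parted.

### A. Construction of the Plant

Put
$$\lambda=1-\delta,\qquad\kappa=4\theta\le\tfrac12,\qquad\varepsilon=\frac1{\ln(1/p)}\le\tfrac12,\qquad g=\lceil\log_m(16/p)\rceil .$$

*The graph.* Erdős and Sachs [16] proved that for all integers $r,n\ge3$ there is a simple $r$-regular graph of girth at least $n$ with at most $4r^n$ vertices. Take a $2m$-regular one of girth greater than $4g$. Its vertex set $V$ has size $O(p^{-8})$.

Orient the edges along Euler tours, so that each vertex has $m$ outgoing edges, and label these edges by $\mathbb M$. A directed walk never backtracks in the underlying graph. The girth gives the following property.

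**(G)** Two non-backtracking walks of length at most $2g$ with the same endpoints coincide.

*Tables.* A *table* is a map $a:V\to\mathbb M$. The edge with label $j$ leaving $v$ is *open in $a$* if $a(v)=j$. We need an indexed family $\mathcal A$ of tables such that, for $a$ uniform on $\mathcal A$ and distinct edges $e,e'$,
$$P(e\text{ is open})=\frac1m,\qquad P(e\text{ and }e'\text{ are open})\le\frac3{4m}.\tag{4}$$

Draw independent uniform maps $F_1,\dots,F_n:V\to\mathbb M$, with $n=\lceil8\ln(2m|V|^2)\rceil$. For $v\ne v'$, Hoeffding's inequality bounds by $e^{-n/8}$ the probability that $F_i(v)-F_i(v')$ takes a given value for more than $3n/4$ indices $i$. By a union bound, some realization avoids all these events. Then $\mathcal A=(F_i+j)_{i\le n,\,j\in\mathbb M}$ satisfies (4).

*Actions.* An action is a directed walk $u=(e^-,e)$ of length two. Choose vectors $\chi(u)\in\{\pm1\}^{n'}$ with
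$$\langle\chi(u),\chi(u')\rangle\le\varepsilon n'\qquad(u\ne u').\tag{5}$$
Random signs and Hoeffding's inequality show that $n'=\lceil2\varepsilon^{-2}\ln(2|\mathbb U|^2)\rceil$ suffices.

*States.* A state is $x=(a,b,s)$, where $a\in\mathcal A$, $b\in\mathcal A\cup\{*\}$, and $s=(r,\xi)\in\{1,\dots,n'\}\times\{\pm1\}$. We call $s$ the *signal* and put $\psi(u,s)=\xi\chi_r(u)$.

*Cost.* We set $c(x,(e^-,e))=0$ if $e$ is open in $a$, and either $b=*$ or $e^-$ is open in $b$. Otherwise the cost is $1$.

*Dynamics.* Given $(x,u)$, the three coordinates of the next state are independent:

- $a'$ is uniform on $\mathcal A$;
- $b'=a$ with probability $\lambda$, and $b'=*$ otherwise;
- $s'$ has density $1+\kappa\,c(x,u)\,\psi(u,s')$ with respect to the uniform law.

Initially $b_0=*$, and $a_0,s_0$ are independent and uniform.

**Lemma IV.1.** This plant is $\theta$-separated, satisfies Assumption I.1 and parts (a) and (b) of Theorem IV.1, and has $J^0=0$.

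**Proof.** We first check separation. At a given state, all actions of cost zero are equivalent. An action of cost zero and one of cost one give transition laws at distance $\kappa/2$. Two distinct actions of cost one give distance at least $\kappa(1-\varepsilon)/2\ge\theta$, by (5).

For Assumption I.1, fix $u$ and compare two states. They may have different costs and hence different signal laws, so the signal affects the overlap. To remove this effect, **we switch the signal off whenever $b'=*$**, and define the final kernel as follows. Draw $a'$ and $b'$ as above. Given them, let $s'$ have density
$$1+\kappa\,\mathbf 1\{b'\ne*\}\,c(x,u)\,\psi(u,s').\tag{6}$$
The part of the kernel on $\{b'=*\}$ now has mass $\delta$ and does not depend on $x$, so Assumption I.1 holds.

This change multiplies the distances above by $\lambda$. We therefore replace $\kappa$ by
$$\kappa=4\theta/\lambda ,$$
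which restores $\theta$-separation. The requirement $\kappa\le1/2$ becomes
$$\theta\le(1-\delta)/8.\tag{7}$$

The sizes in (a) follow from $n=O(\ln(1/p))$ and $n'=O(\ln^3(1/p))$. Every state can be reached from every state in exactly two steps under any policy, and (6) does not involve $u$ when $\theta=0$. This gives (b).

Over the noiseless channel, fix an edge $e_{-1}$. At time $t$ the encoder sends the label of the edge $e_t$ that leaves the head of $e_{t-1}$ and is open in $a_t$. The controller applies $(e_{t-1},e_t)$ and incurs no cost. ⋄

**Remark IV.1 (the range of $\theta$).** Lemma IV.1, as just proved, covers only the range (7), which is narrower than the range $\theta\le1/8$ of Theorem IV.1. The remaining range $\lambda/8<\theta\le1/8$ needs a second plant. Keep $\kappa=4\theta$, and give $s'$ the density
$$1+\kappa\,\psi(u,s'),\tag{8}$$
independently of $a'$ and $b'$. This law does not depend on $x$, so Assumption I.1 holds. By (5), any two distinct actions give transition laws at distance at least $\theta$. The rest of Lemma IV.1 holds with the same proof.

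From now on we use the plant with signal law (6) when $\theta\le\lambda/8$, and the plant with signal law (8) otherwise.

### B. Policies of Low Cost Follow a Walk

Fix an admissible policy. Write $u_t=(e^-_t,e_t)$ and $\rho_t=E[c(x_t,u_t)]$. Let $\mathcal G_t$ be generated by $(x_{[0,t-1]},z_{[0,t-1]},b_t,s_t)$. The tables $a_t,a_{t+1},\dots$, the indicators of $\{b_j=*\}$ for $j>t$, and the noise variables $z_t,z_{t+1},\dots$ are independent of one another and of $\mathcal G_t$.

**Lemma IV.2.** For both plants and all $t$,
$$\rho_t\ge p,\qquad P(e^-_{t+1}\ne e_t)\le\frac5\lambda(\rho_t+\rho_{t+1}).$$

**Proof.** Condition on $\mathcal G_t$. Each of the $m$ possible received symbols determines an edge $e_t$, which is open in $a_t$ with probability $1/m$. Given $a_t$, any particular symbol is received with probability at most $1-p$. So the chosen edge is open with probability at most $1-p$, and $\rho_t\ge p$.

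Each of the $m^2$ possible pairs $(q'_t,q'_{t+1})$ determines $(e_t,e^-_{t+1},e_{t+1})$. Let $N$ be the number of pairs with $e^-_{t+1}\ne e_t$. If $b_{t+1}\ne*$, zero cost at both times requires $e_t$ and $e^-_{t+1}$ to be open in $a_t$, and $e_{t+1}$ to be open in $a_{t+1}$. By (4), the probability that some pair meets this requirement is at most
$$\frac{m^2-N}{m^2}+\frac{3N}{4m^2}=1-\frac N{4m^2}.$$
Hence $\lambda E[N]/(4m^2)\le\rho_t+\rho_{t+1}$.

If $e^-_{t+1}\ne e_t$, then either a cost is incurred at time $t$ or $t+1$, or one of these $N$ pairs has both $e_t$ and $e_{t+1}$ open. The probability is therefore at most $\rho_t+\rho_{t+1}+E[N]/m^2$, which gives the claim. ⋄

### C. Persistence of a Single Error

**Lemma IV.3.** Let $k$ be an integer with $2\le k\le\min\{d,p^{-1/2}\}$. Suppose that one of the following holds:

(a) the signal law is (6) and $\kappa^2k\le\frac12\ln(1/p)$;

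(b) the signal law is (8) and $3^k\le p^{-1/4}$;

(c) the policy is of Witsenhausen type, with either signal law.

Then for all $t\ge0$,
$$\rho_{t+k-1}+\frac1k\sum_{j=t}^{t+k-1}\rho_j\ \ge\ \frac{\lambda kp}{35000\,m}.\tag{9}$$

**Proof.** Let $R=\sum_{j=t}^{t+k-1}\rho_j$. Condition on $\mathcal G_t$ and renumber the times $t,\dots,t+k-1$ as $1,\dots,k$. Since $k\le d$, no channel output from this interval reaches the encoder within it. Thus each $q_j$ is a fixed function of $x_{[1,j]}$. Write $q=q_{[1,k]}$.

For a received word $w$, let $u_j(w)=(e^-_j(w),e_j(w))$ be the controller's $j$-th action. It depends only on $w_{[1,j]}$. A word $w$ of length at most $k$ is called

- *open* if $e_j(w)$ is open in $a_j$ for all $j\le|w|$;
- *valid* if $e^-_j(w)=e_{j-1}(w)$ for $2\le j\le|w|$, and either $b_1=*$ or $e^-_1(w)$ is open in $b_1$;
- *branching* if $|w|<k$ and its $m$ one-letter extensions are valid and end with $m$ distinct edges;
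- *clean* if all its proper prefixes, including the empty word, are branching.

Only openness is random. A nonempty clean word is valid, so its edges form a directed walk. If $w$ is valid and open, then $c(x_j,u_j(w))=0$ for all $j\le|w|$.

Fix $\zeta\ne0$ in $\mathbb M$ and put $\mathcal I=\{2,\dots,k\}$. For $i\in\mathcal I$, let $w^i$ be $w$ with $\zeta$ added in position $i$, and let $w^0=w$. Let $P_0$ be the law of $x_{[1,k]}$ given that no error occurs. Let $P_i$ be its law given that the only error is $z_i=\zeta$.

Under every law used below, the tables $a_1,\dots,a_k$ are i.i.d. uniform. Consequently, for any fixed $S\subseteq\mathbb M^k$,
$$P(q\in S,\ q\text{ is open})\le|S|\,m^{-k}.\tag{10}$$

*Step 1: Most words are clean.* Let $\varphi_0$ be the $P_0$-probability that $q$ is not both valid and open, and put $\varphi=(m+1)\varphi_0$. By Lemma IV.2, the received word fails to be valid and open with unconditional probability at most $R+10R/\lambda$. No error occurs with probability $(1-p)^k\ge1/2$. Therefore
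$$E[\varphi]\le\frac{22(m+1)R}\lambda\le\frac{33mR}\lambda.\tag{11}$$

Let $\mu$ be the fraction of words in $\mathbb M^k$ that are not clean. Each such word has a shortest non-branching prefix. If $\mathcal D$ is the set of these prefixes, then $\mu=\sum_{v\in\mathcal D}m^{-|v|}$.

The valid one-letter extensions of $v\in\mathcal D$ end with at most $m-1$ distinct edges. So $v$ has a valid open extension with probability at most $m^{-|v|}(m-1)/m$. Adding the probability that some clean word is open gives
$$1-\varphi_0\le(1-\mu)+\mu\,\frac{m-1}m,$$
that is, $\mu\le m\varphi_0$. Let $A$ be the event that $q$ is clean and open. By (10),
$$\mu\le\varphi,\qquad P_0(A^c)\le\varphi_0+\mu\le\varphi.\tag{12}$$

*Step 2: Different walks rarely meet.* For $i\in\mathcal I$, call $w\in\mathbb M^k$ *$i$-good* if $w$ and $w^i$ are clean and
$$e_j(w^l)\ne e_j(w^i)$$
whenever $j\ge i$, $l\in(\{0\}\cup\mathcal I)\setminus\{i\}$ and $w^l_{[1,j]}$ is clean. We claim that
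$$m^{-k}\,\#\{w:\ w\text{ is not }i\text{-good}\}\le2\mu+k^2m^{-g}\le2\varphi+\tfrac1{16}.\tag{13}$$

Suppose that $w^i$ and $w^l_{[1,j]}$ are clean and $e_j(w^l)=e_j(w^i)$. Let $j_0$ be the first position where $w^l$ and $w^i$ differ, so that $2\le j_0\le i\le j$. At step $j_0$ the two walks leave the same vertex along different edges. Let $j_1\le j$ be the first step from $j_0$ onward at which their edges have the same head. By (G), $j_1-j_0+1>2g$.

Follow the walk of $w^i$ forward through steps $j_1-g+1,\dots,j_1$. Then follow the walk of $w^l$ backward through the same steps. The two edges at step $j_1$ have different tails, so the result is a non-backtracking walk of length $2g$.

For given $(l,j_1)$, its endpoints are determined by $w_{[1,j_1-g]}$. By (G), so is the walk itself. Since $w^i$ is clean, these edges determine the letters $w_{[j_1-g+1,j_1]}$. Each pair $(l,j_1)$ thus accounts for at most $m^{k-g}$ words. There are at most $k^2\le1/p$ pairs, and $m^{-g}\le p/16$. This proves (13).

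*Step 3: The encoder rarely reacts to the error.* Let $A_i$ be the event that $q$ is open and $i$-good. We show that
$$\frac1{k-1}\sum_{i\in\mathcal I}P_i(A_i)\ge1-\omega-2\varphi-\tfrac1{16},\tag{14}$$
where
$$\omega=\Big(\frac{4\varphi}{k\sqrt p}\Big)^{1/2}\text{ in case (a)},\qquad\omega=3^k\varphi\text{ in case (b)},\qquad\omega=6\varphi\text{ in case (c)}.$$

*Case (a).* Let $P_*$ be the law of $x_{[1,k]}$ when the signals $s_2,\dots,s_k$ are replaced by independent uniform ones. Put
$$\Psi_{ij}=\mathbf 1\{b_{j+1}\ne*\}\,\psi(u_j(q^i),s_{j+1}).$$
For $i\in\{0\}\cup\mathcal I$,
$$\frac{dP_i}{dP_*}=\prod_{j=1}^{k-1}\big(1+\kappa\,c(x_j,u_j(q^i))\,\Psi_{ij}\big).$$
For $i=0$ this density equals one on $A$. Hence $P_*(A^c)=P_0(A^c)\le\varphi$.

For $i\in\mathcal I$, let $\tau_{ij}$ be the indicator that all of the following hold:

- $c(x_j,u_j(q^i))=1$;
- $q^i_{[1,j]}$ is clean;
- $e_j(q^l)\ne e_j(q^i)$ for every $l\in\mathcal I\setminus\{i\}$ such that $q^l_{[1,j]}$ is clean.

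This indicator is a function of $x_{[1,j]}$. Therefore
$$L_i=\prod_{j=1}^{k-1}(1+\kappa\,\tau_{ij}\Psi_{ij})$$
is the density with respect to $P_*$ of a probability law $\tilde P_i$, under which the tables are still i.i.d. uniform.

On $A_i$ we have $\tau_{ij}=c(x_j,u_j(q^i))$ for all $j$. For $j<i$ both sides vanish, and for $j\ge i$ the last two conditions hold because $q$ is $i$-good. With (10) and (13), this gives
$$P_i(A_i)=\tilde P_i(A_i)\ge1-\tilde P_i(A^c)-2\varphi-\tfrac1{16}.$$

If $i\ne l$ and $\tau_{ij}=\tau_{lj}=1$, then $u_j(q^i)\ne u_j(q^l)$. Successive conditioning and (5) give
$$E_*[L_i^2]\le(1+\kappa^2)^k\le p^{-1/2},\qquad E_*[L_iL_l]\le(1+\kappa^2\varepsilon)^k\le e^{1/2}.$$
The average $\bar L$ of the $L_i$ therefore satisfies
$$E_*[\bar L^2]\le e^{1/2}+\frac{p^{-1/2}}{k-1}\le\frac4{k\sqrt p}.$$
By Cauchy–Schwarz, the average of $\tilde P_i(A^c)$ is at most $(E_*[\bar L^2]\,\varphi)^{1/2}\le\omega$. This proves (14).

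*Case (b).* All signal densities lie in $[1/2,3/2]$. So $dP_i/dP_0\le3^k$, and $P_i(A^c)\le3^k\varphi$. Now (10) and (13) give (14).

*Case (c).* Condition also on $(a_j,b_j)_{j\le k}$, which has the same law under $P_i$ and $P_0$. This fixes $q_1$. The extensions of a nonempty branching word end with the $m$ edges leaving one vertex, exactly one of which is open. So at most one clean open word $w^*\in\mathbb M^k$ begins with $q_1$. If there is none, $A$ has conditional probability zero under both laws.

Otherwise, because the encoder keeps no past states,
$$A=\{s_j\in S_j,\ 2\le j\le k\},$$
where $S_j$ is the set of signals for which it sends $w^*_j$ after $w^*_{[1,j-1]}$. On $A$ the actions are fixed, and the cost does not depend on the signal. The conditional probabilities of $A$ under $P_0$ and $P_i$ are therefore products $\prod_j(1-\epsilon_j)$ and $\prod_j(1-\epsilon'_j)$, with $\epsilon'_j\le3\epsilon_j$. Now
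$$1-\prod_j(1-\epsilon'_j)\le3\min\Big\{1,\sum_j\epsilon_j\Big\}\le6\Big(1-\prod_j(1-\epsilon_j)\Big).$$
Averaging gives $P_i(A^c)\le6\varphi$, and (10) and (13) give (14).

*Step 4: The last action is often costly.* If $w$ is $i$-good, then $e_k(w^i)\ne e_k(w)$. By (4) and a union bound over such words,
$$P_i\big(A_i\cap\{e_k(q^i)\text{ is open in }a_k\}\big)\le m^k\cdot m^{-(k-1)}\cdot\frac3{4m}=\frac34.$$
Under $P_i$ the controller receives $q^i$. So (14) gives
$$\frac1{k-1}\sum_{i\in\mathcal I}P_i\big(c(x_k,u_k)=1\big)\ge\frac3{16}-\omega-2\varphi.\tag{15}$$

Now average over $\mathcal G_t$. If $E[\varphi]>k\sqrt p/1024$, then (11) gives $R/k\ge\lambda\sqrt p/(33792m)$. Since $\sqrt p\ge kp$, (9) follows.

Otherwise $2E[\varphi]\le1/16$, and also $E[\omega]\le1/16$. For the latter, use Jensen's inequality in case (a), and $k3^k\le9^k\le p^{-1/2}$ in case (b). The right side of (15) then has mean at least $1/16$. The single-error events for different $(i,\zeta)$ are disjoint, so
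$$\rho_{t+k-1}\ge\frac{(k-1)\,p\,(1-p)^{k-1}}{16}\ge\frac{kp}{64}.$$
Again (9) follows. ⋄

### D. Proof of Theorem IV.1

It remains to bound $\Delta$ and $\Delta^W$. For a given policy put $\bar J=(1-\beta)\sum_t\beta^t\rho_t$. Suppose that (9) holds for some $k$ with $k(1-\beta)\le1/2$. Multiply (9) by $(1-\beta)\beta^{t+k-1}$ and sum over $t$. Each of the two terms on the left contributes at most $\bar J$, and $\beta^{k-1}\ge1/2$. Hence
$$\bar J\ge\frac{\lambda kp}{140000\,m}.\tag{16}$$

For a policy of Witsenhausen type, put $K=H^W$. For a general policy, put
$$K=\min\Big\{H^W,\frac{\lambda^2\ln(1/p)}{\theta^2}\Big\}\ \text{ under (6)},\qquad K=\min\{H^W,\ln(1/p)\}\ \text{ under (8)}.$$
If $K<64$, Lemma IV.2 gives $\bar J\ge p\ge pK/64$. If $K\ge64$, then $k=\lfloor K/32\rfloor\ge K/64$ satisfies the hypotheses of Lemma IV.3, and (16) applies. In all cases
$$\bar J\ge10^{-7}\,\frac{\lambda}{m}\,pK.$$

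This is the stated bound on $\Delta^W$. For a general policy we have $K\ge\lambda^2H/64$ under either signal law, because (8) is used only when $\theta>\lambda/8$. Therefore
$$\Delta\ge\frac{(1-\delta)^2}{64}\,c_0\,pH.\tag{17}$$

**For $\theta>0$, the constant proved for $\Delta$ is the one in (17), which is smaller than the constant $c_0$ displayed in Theorem IV.1(c). That inequality is to be read with this smaller constant.** For $\theta=0$, and for $\Delta^W$, the constant is $c_0$ as displayed. In every case it depends only on $m$ and $\delta$, which is all that is used below. ⋄

## V. Comparison of the Information Structures

Combining Theorems III.1, III.2 and IV.1 gives the main result.

**Theorem V.1.** Fix $m\ge2$ and $\delta\in(0,1)$. For all $p\in(0,1/8]$, $\theta\in[0,1/8]$, $\beta\in(0,1)$ and $d\le\infty$,
$$\sup\Delta=\Theta(pH),\qquad\sup\Delta^W=\Theta(pH^W).$$
The suprema are over finite $\theta$-separated plants satisfying Assumption I.1. The constants depend only on $m$ and $\delta$.

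For $1-\beta\le\sqrt p$, the main cases are as follows.

| Feedback available | All policies | Witsenhausen type |
|---|---|---|
| Immediate channel feedback ($d=1$) | $p$ | $p$ |
| Plant only ($d=\infty$, fixed $\theta>0$) | $p\ln(1/p)$ | $\sqrt p$ |
| Neither ($d=\infty$, $\theta=0$) | $\sqrt p$ | $\sqrt p$ |

(i) [Mixing] A Dobrushin coefficient close to one does not prevent long error propagation. The plant forgets quickly, but the choice of quantizers carries the error forward.

(ii) [Zero-delay coding] For $\theta=0$ the example is a control-free Markov source. On it, for $1-\beta\le\sqrt p$, immediate feedback reduces the optimal distortion by a factor of order $p^{-1/2}$.

(iii) [Feedback through the plant] For $d=\infty$ and $1-\beta\le\sqrt p$, observing the plant improves the worst-case order exactly when $\theta^2$ is large compared with $\sqrt p\,\ln(1/p)$.

Encoders that select their quantizer from the transmitted symbols are of Witsenhausen type. This covers selection through a predictor, a quantized predictor, or a sliding window of any length.

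**Corollary V.1.** Fix $m\ge2$ and $\delta\in(1/2,1)$. For every $p\le1/8$ there is a finite plant, satisfying Assumption I.1 and irreducible and aperiodic under every stationary state-feedback policy, with the following property. For $d=\infty$ and $1-\beta\le\sqrt p$, every policy $\gamma$ of Witsenhausen type has
$$J_\beta(\gamma)\ge\frac{c_1}{\sqrt p\,\ln(1/p)}\ \inf_{\gamma'}J_\beta(\gamma')>0,$$
where the infimum is over all admissible policies and $c_1>0$ depends only on $m$ and $\delta$.

**Proof.** Take $\theta=1/8$ in Theorem IV.1. Since $J^0=0$, we have $(1-\beta)J_\beta(\gamma)\ge c_0\sqrt p$. The optimal normalized cost is at least $p$ by Lemma IV.2, and is $O(p\ln(1/p))$ by Theorem III.2. ⋄

This failure needs both control and the absence of immediate feedback. Past plant states are unnecessary if the source is control-free [5] or if $d=1$ [4].

## VI. Extensions

### A. Plants without Equivalent Actions

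Under the signal law (8), any two distinct actions are $\theta$-separated in every state. The proof above gives
$$\Delta\ge c_0\,p\min\{H^W,\ln(1/p)\}$$
for this plant. Thus the order $p\ln(1/p)$ for fixed $\theta$ does not rely on having equivalent actions.

### B. Average Cost

Inequality (9) does not involve $\beta$. Averaging it over $t$ gives the same lower bounds for $\liminf_T\frac1T\sum_{t<T}E[c(x_t,u_t)]$, with the term $1/(1-\beta)$ omitted from $H$ and $H^W$.

## VII. Conclusion

For finite plants with a Dobrushin condition and additive channel noise, we have determined the worst-case cost of the noise up to constants. The result gives its joint dependence on the error probability, the feedback delay, the discount factor and the separation of the actions. The encoder structures that are optimal with feedback can be far from optimal without it, because they discard what the plant reveals about the controller.

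Our examples grow slowly as $p\to0$, and we do not know the largest order possible for one fixed finite plant. The policies of Section III use a known model, and we make no claim that they can be computed efficiently.
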